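# A Probabilistic Study of the Traveling Salesman Problem with Time Windows: The $\sqrt n\,(\ln n)^{1/4}$ Law in the Plane

Claude

*Autonomous unpublished manuscript*

We study the traveling salesman problem with time windows on $n$ independent uniform points of the unit square. Each point has an independent window, spanned by two uniform times in $[0,1]$. Without windows, the optimum has order $\sqrt n$. We prove that, for every sequence of vehicle speeds and with probability tending to one, the instance is either infeasible or has an optimum of order exactly $\sqrt n\,(\ln n)^{1/4}$. The threshold speed for feasibility has order $n^{2/3}$, and with probability tending to one, feasibility is decided by pairs of jobs. For infinite speed, we also show that the linear relaxation with subtour, tournament, and four families of lifted infeasible path constraints has value $O(\sqrt n)$ in probability. Its integrality gap on these random instances therefore diverges.

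**Keywords:** traveling salesman problem; time windows; probabilistic analysis; infeasible path constraints; integrality gap

## 1. INTRODUCTION

In the *traveling salesman problem with time windows* (TSP-TW), one vehicle has to serve $n$ jobs. Job $i$ must be served between its *release date* $r_i$ and its *deadline* $d_i$. Moving from $i$ to $j$ costs $c_{ij}$ and takes time $\vartheta_{ij}$, and waiting is free. A Hamiltonian path is *feasible* if it can be scheduled within the windows, and a feasible path of least cost is sought. Deciding feasibility is already strongly $\mathcal{NP}$-complete [14].

Ascheuer, Fischetti, and Grötschel [3, 4] modeled the problem, for general asymmetric data, by adding *infeasible path constraints* to the subtour formulation. Their work suggests three questions about a typical instance. Which obstructions decide feasibility? How much do the windows add to the optimal cost? How much of this addition do infeasible path constraints detect?

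We address these questions for the basic random model. Locations are uniform in the unit square, costs are Euclidean distances, and the vehicle has speed $v$. Each window is the interval between two independent uniform times, as in the random intervals of Justicz et al. [12]. Our main result is that, with probability tending to one, the instance is either infeasible or satisfies

$$\mathrm{OPT}=\Theta\big(\sqrt n\,(\ln n)^{1/4}\big). \tag{1.1}$$

Feasibility sets in at speeds of order $n^{2/3}$ and, with probability tending to one, depends only on whether every two jobs can be sequenced. For infinite speed, (1.1) extends to all norms and to a broad class of bounded densities. In the uniform model with infinite speed, the tournament constraints and the four lifted path families of [3] miss the whole logarithmic factor.

Without windows, the optimum is asymptotic to a constant times $\sqrt n$ by the theorem of Beardwood et al. [5], and so is the subtour bound (Goemans and Bertsimas [10]). Daganzo [7] gave continuous approximations for routing with time windows. Rifki and Garaix [13] derived asymptotic formulas for nonoverlapping time slots, where [5] applies to each slot separately. Bramel and Simchi-Levi [6] analyzed a capacitated model with many vehicles. Frederickson and Wittman [9] studied the minimum feasible speed from the viewpoint of approximation algorithms. We know of no earlier determination of the order of the optimum when overlapping windows of all lengths are present.

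The exponent in (1.1) can be explained informally. About $n\tau$ jobs have windows of length about $\tau$. They fall into $1/\tau$ periods of $n\tau^2$ jobs each, so they alone cost about $\sqrt n$, whatever $\tau$ is. There are about $\ln n$ such scales, and the issue is how much travel they can share.

Let the vehicle cross the square $N$ times. A job of scale $\tau$ is then about $1/(N\tau)$ away from a crossing made within its window, so detours cost $n/N$ per scale. If the crossings are bent toward the jobs instead, the changes of slope at different scales are orthogonal and add in squares. The total cost becomes $N+(n/N)\sqrt{\ln n}$, and optimizing $N$ gives (1.1).

Square summation over scales is familiar from the matching theorem of Ajtai et al. [1] and from the work of Jones [11] on rectifiable curves. Counting thin neighborhoods of curves to bound the number of random points they can contain follows Arias-Castro et al. [2]. Our lower bound combines these ideas at a scale selected by the path. The upper bound rests on a coupling in which curves are steered through the jobs and nevertheless remain mutually independent.

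Section 2 specifies the model and the relaxation. Section 3 proves the lower bound, and Section 4 constructs short routes. Section 5 schedules them and completes the proof of (1.1). The relaxation is analyzed in Section 6, and Section 7 contains concluding remarks.

## 2. NOTATION AND MODELING

Job $i\in V=\{1,\dots,n\}$ has a location $z_i$, uniform in $[0,1]^2$. The dates $r_i$ and $d_i$ are the minimum and the maximum of two uniform variables on $[0,1]$. All underlying variables are independent. For a speed $v=v_n\in(0,\infty]$, we set

$$c_{ij}:=|z_i-z_j|,\qquad \vartheta_{ij}:=c_{ij}/v .$$

A Hamiltonian path $(i_1,\dots,i_n)$ is feasible if there are times $t_s\in[r_{i_s},d_{i_s}]$ with $t_{s+1}\ge t_s+\vartheta_{i_si_{s+1}}$. Its end nodes are free. We write $\mathrm{OPT}$ for the least cost of a feasible path, with $\mathrm{OPT}=\infty$ if there is none.

For $v=\infty$, every instance is feasible, and the windows act only through the precedences $d_i<r_j$. By the triangle inequality, deleting jobs never increases $\mathrm{OPT}$.

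Jobs $i$ and $j$ are *compatible* if $r_i+\vartheta_{ij}\le d_j$ or $r_j+\vartheta_{ji}\le d_i$. An incompatible pair is the simplest case of the infeasibility test in [3, Lemma 2.1].

The pair $(r_i,d_i)$ has density $2$ on the triangle $0\le r\le d\le1$. Hence the window lies in a given interval of length $t$ with probability $t^2$, and its length $\ell_i:=d_i-r_i$ has density at most $2$. We put

$$\psi:=\sqrt n\,(\ln n)^{1/4}.$$

Throughout, $n$ is sufficiently large, and "w.h.p." means with probability tending to one. A *dyadic interval* has the form $[a2^{-b},(a+1)2^{-b}]$ with integers $a,b$. The $n$ jobs can be coupled so that, w.h.p., they contain a Poisson sample of mean size $n/2$ and are contained in one of any prescribed mean size at least $2n$.

We next recall the relaxation from [3]. Let $A$ be the arc set of the complete digraph on $V$, let $A(W)$ be the set of arcs within $W$, and let $x(F):=\sum_{e\in F}x_e$. The basic constraints are

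$$x\ge0,\quad x(A)=n-1,\quad \sum_j x_{ij}\le1,\quad \sum_jx_{ji}\le1,\quad x(A(W))\le|W|-1 \tag{2.1}$$

for all $i\in V$ and all nonempty $W\subseteq V$.

A path $P=(i_1,\dots,i_k)$, $k\ge2$, is *infeasible* if no feasible Hamiltonian path contains it as a subpath. For every such $P$, we impose

$$x(P)+x(F)\le k-2 \tag{2.2}$$

for five arc sets $F$. They consist of the arcs $(i_s,i_t)$ satisfying, respectively:

1. $t\ge s+2$;
2. $s\le k-2$, and either $t=k$ or $t<s$;
3. $t\ge3$, and either $s=1$ or $t<s$;
4. $t<s\le k-1$;
5. $2\le t<s$.

The first choice gives the tournament constraint, and the others give the lifted inequalities of [3, Theorem 4.10]. Each $F$ has $\binom{k-1}{2}$ arcs, no two of them opposite. We write $\mathrm{LP}$ for the minimum of $\sum c_{ij}x_{ij}$ subject to (2.1) and (2.2).

## 3. THE LOWER BOUND

A short curve has a scale at which it is nearly straight. At that scale it lies in a thin region that can be described with few bits. We show that no such region contains enough jobs.

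Fix a constant $a>0$ and let $L:=a\psi$. Let $\mathcal K$ be the set of integers $k$ with $n^{2/3}\le2^k\le n^{3/4}$, so that $K:=|\mathcal K|\ge(\ln n)/10$. For $k\in\mathcal K$, put

$$m:=2^k,\qquad T:=\lfloor n/m\rfloor .$$

The *blocks* of scale $k$ are the open time intervals $((b-1)/T,\,b/T)$, $b=1,\dots,T$.

**Lemma (3.1).** *There are an absolute constant $C_0$ and deterministic families $\mathcal S_k$, $k\in\mathcal K$, with the following properties.*

*(a) $\mathcal S_k$ consists of at most $e^{C_0m}$ sequences $(U_1,\dots,U_T)$ of plane sets. In each sequence, the areas sum to at most $336L^2/(m\sqrt K)$.*

*(b) If $\mathrm{OPT}\le L$, there are $k\in\mathcal K$ and a sequence in $\mathcal S_k$ such that, for every $b$, all jobs whose windows lie in block $b$ are located in $U_b$.*

**Proof.** Parametrize a feasible path of length at most $L$ by an $L$-Lipschitz map $\gamma:[0,1]\to[0,1]^2$. Let $\gamma_l$ be its linear interpolation at the multiples of $2^{-l}$.

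*Choice of the scale.* For $l\ge1$, the function $\gamma_l-\gamma_{l-1}$ consists of $2^{l-1}$ tents. Denote their apex vectors by $\Delta_{l,j}$, and set

$$\varepsilon_l^2:=\|\gamma_l'-\gamma_{l-1}'\|_2^2=2^{l+1}\sum_j|\Delta_{l,j}|^2 .$$

The derivatives $\gamma_l'$ are the dyadic averages of $\gamma'$. Their successive differences are orthogonal, so $\sum_l\varepsilon_l^2\le L^2$. Put $E_k:=\sum_l2^{-|l-k|/2}\varepsilon_l$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, Young's convolution inequality gives $\sum_kE_k^2\le36L^2$. Hence some $k\in\mathcal K$ satisfies

$$E_k\le m\delta,\qquad\text{where } h:=L/m,\quad \delta:=6h/\sqrt K\le h. \tag{3.2}$$

*The vertices.* Round each $\gamma(j/m)$ to a point $g_j\in\delta\mathbb Z^2$ at distance at most $\delta$. Then $|g_j-g_{j-1}|\le3h$. The sequence $(g_j)$ is determined by $g_0$, $g_m$, and the integer vectors

$$(2g_{\rm middle}-g_{\rm left}-g_{\rm right})/\delta$$

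associated with the tents of levels $l\le k$. The vector of a tent with apex $\Delta$ has norm at most $2|\Delta|/\delta+4$.

For $l=k-i$, the Cauchy–Schwarz inequality and (3.2) give

$$\sum_j|\Delta_{l,j}|\le\varepsilon_l/2\le2^{i/2}m\delta/2 .$$

Thus level $l$ contributes $m2^{-i}$ integer coordinates whose absolute values sum to at most $5\cdot2^{i/2}m$. For $S\ge d$, at most $2^d\binom{S+d}{d}\le(4eS/d)^d$ vectors of $\mathbb Z^d$ have $\ell_1$-norm at most $S$. There are polynomially many choices for $g_0$ and $g_m$. The number of possible sequences $(g_j)$ is therefore at most

$$e^m\prod_{i\ge0}\big(20e\,2^{3i/2}\big)^{m2^{-i}}=e^{O(m)},$$

with a constant independent of $a$.

*The widths.* Let $\eta_j$ be the maximum of $|\gamma-\gamma_k|$ on $I_j:=[(j-1)/m,\,j/m]$. Then $\eta_j\le h$. Also, $\eta_j$ is at most the sum, over $l>k$, of the largest apex norm of level $l$ within $I_j$. By Cauchy–Schwarz,

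$$\sum_j\eta_j\le\sum_{l>k}\sqrt m\;2^{-l/2}\varepsilon_l\le E_k\le m\delta .$$

The positive integers $\omega_j:=\lceil\eta_j/\delta\rceil+1$ satisfy $\sum_j\omega_j\le3m$ and $\omega_j\delta\le3h$. There are at most $8^m$ choices for them.

The arc $\gamma(I_j)$ lies in the $\omega_j\delta$-neighborhood $S_j$ of the segment $[g_{j-1},g_j]$. This neighborhood has area at most $16h\omega_j\delta\le48h^2$.

*The blocks.* Jobs whose windows lie in different blocks are visited in the order of the blocks. Hence there are indices $1=j_0\le j_1\le\dots\le j_T=m$ such that the jobs of block $b$ lie in

$$U_b:=\bigcup_{j_{b-1}\le j\le j_b}S_j .$$

There are at most $4^m$ choices for these indices. Since $T\sqrt K\le m$, the areas of the sets $U_b$ sum to at most

$$48hm\delta+48Th^2\le336L^2/(m\sqrt K).$$

Let $\mathcal S_k$ consist of the sequences obtained from all data $(g_j),(\omega_j),(j_b)$ that obey the bounds above. ∎

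**Theorem (3.3).** *There is an absolute constant $a>0$ such that, for every sequence of speeds, $\mathrm{OPT}>a\psi$ w.h.p.*

**Proof.** Fix $k\in\mathcal K$. A window lies in some block with probability $1/T$. The expected number of such jobs is at least $m$, so there are at least $m/2$ of them, except with probability at most $e^{-m/8}$.

Fix a sequence in $\mathcal S_k$, and count the jobs that, for some $b$, have their window in block $b$ and their location in $U_b$. This count is binomial. As $T\ge n/(2m)$, its mean is

$$\mu\le\frac n{T^2}\cdot\frac{336L^2}{m\sqrt K}\le4300\,a^2m .$$

It reaches $m/2$ with probability at most $(2e\mu/m)^{m/2}\le(24000a^2)^{m/2}$. By Lemma (3.1),

$$\Pr[\mathrm{OPT}\le L]\le\sum_{k\in\mathcal K}\Big(e^{-m/8}+e^{C_0m}(24000a^2)^{m/2}\Big).$$

For a sufficiently small constant $a$, this tends to zero. ∎

## 4. CONSTRUCTION OF SHORT TRIPS

A *trip* is a path through some jobs, together with a time interval, its *slot*, that is contained in all their windows. In this section we cover almost all jobs by $O(\psi)$ trips of total length $O(\psi)$.

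### 4.1. Periods and Parameters

Let $N\in[\psi,2\psi)$ and $\nu\in[2n,4n)$ be powers of two. Let $H$ be the largest integer with $16^{1-H}\ge(\ln n)/\sqrt n$, so that $H=\Theta(\ln n)$. The *periods of level* $k=1,\dots,H$ are the dyadic subintervals of $[0,1]$ of length

$$\tau_k:=16^{k-H}.$$

If a window contains a period, we assign its job to the first period of the largest level that it contains. Unassigned jobs have $\ell_i<2\tau_1$. A job assigned at level $k$ has $\ell_i<32\tau_k$. Hence a given period of level $k$ receives a given job with probability at most $2^{11}\tau_k^2$.

It is convenient to work on the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Replacing each coordinate by twice its distance from $\mathbb Z$ maps the torus onto the square. This map is $2$-Lipschitz and preserves the uniform distribution. We lift each job to a uniformly chosen preimage.

Pass to a Poisson sample of mean size $\nu$, and add dummy points. The jobs assigned to a period $J$ of level $k$ are then, w.h.p. simultaneously for all $J$, contained in a Poisson process $\Pi_J$ on $\mathbb T^2$ of intensity

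$$\lambda_k:=2^{11}\nu\tau_k^2 .$$

These processes are independent.

The construction has $R:=\lceil\ln H\rceil$ *rounds*. Choose powers of two $M\in[4R,8R)$ and $q_j\in[j^2,2j^2)$ for $j=1,\dots,R$. For round $j$ and level $k$, define a height and a width by

$$\delta_{jk}:=\frac{128q_j}{N\tau_k},\qquad w_{jk}:=\frac{2q_j^2}{\lambda_k\delta_{jk}}=\frac{q_jN}{2^{17}\nu\tau_k}. \tag{4.1}$$

Both are powers of two, and both shrink by a factor of $16$ from one level to the next. They tend to zero uniformly in $j$ and $k$. Their ratio does not depend on $j$ or $k$:

$$\delta_{jk}/w_{jk}=2^{24}\nu/N^2=\Theta(H^{-1/2}). \tag{4.2}$$

### 4.2. Random Sweeps

Round $j$ has one *sweep* for each dyadic time interval of length $q_j/N$; this interval is its slot. There are at most $2N$ sweeps altogether. A period of level $k$ is the union of exactly $128/\delta_{jk}$ slots of round $j$.

We first describe a sweep of round $j$ as a random curve, without reference to the jobs. Choose $\theta,y,\sigma$ uniformly in $[0,1]$. For each level $k$, divide $[\theta,\theta+1)$ into *cells* of length $w_{jk}$, numbered from $\theta$ onward. The middle half of a cell is its *plateau*, which we divide into $M$ equal *pieces*. Each cell $I$ of level $k$ receives

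- a uniformly chosen piece $Q_I$, called *marked*, and
- a height $\xi_I$, distributed as the minimum of $\delta_{jk}$ and an exponential variable with mean $\delta_{jk}$.

All these variables are independent, also across sweeps.

A cell of level $k$ is *blocked* if it overlaps, in positive length, a marked piece of the same sweep from one of the levels $k-R,\dots,k-1$. The *bump* of an unblocked cell $I$ equals $\xi_I$ on the plateau, vanishes outside $I$, and interpolates linearly on the two outer quarters of $I$.

Set $f_0(s):=y+\sigma(s-\theta)$, and obtain $f_k$ from $f_{k-1}$ by adding the bumps of level $k$. The sweep follows the graph of $f_H$, taken modulo $\mathbb Z^2$. Its *swept region* at level $k$ is

$$B_k:=\{(s,f_{k-1}(s)+u):\ I\text{ unblocked of level }k,\ s\text{ in the plateau of }I,\ 0\le u\le\xi_I\}.$$

**Lemma (4.3).** *A sweep of round $j$ has the following properties, where $\delta=\delta_{jk}$.*

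*(a) The graph of $f_H$ has length $O(1)$.*

*(b) If $s$ lies in a marked piece of level $k$, then $|f_H(s)-f_k(s)|\le\delta/H^2$.*

*(c) For every $z\in\mathbb T^2$, we have $\Pr[z\in B_k]\ge\delta/8$.*

*(d) If the abscissae of $z,z'$ have circular distance at least $g>0$, then $\Pr[z,z'\in B_k]\le2\delta^2/g$.*

**Proof.** (a) On a cell of level $k$, the derivative $f_{k-1}'$ is constant, while $f_k'-f_{k-1}'$ has mean zero and absolute value at most $4\delta_{jk}/w_{jk}$. The levels are therefore orthogonal. By (4.2),

$$\int (f_H')^2\le1+16\sum_{k=1}^H(\delta_{jk}/w_{jk})^2=O(1).$$

The length of the graph is at most $(1+\int (f_H')^2)^{1/2}$.

(b) Blocking makes the bumps of the next $R$ levels vanish at $s$. The later bumps sum to at most $16^{-R}\delta\le\delta/H^2$.

(c) A cell overlaps at most $1+2M16^{-i}$ pieces of its ancestor $i$ levels earlier. Given $\theta$, it is thus blocked with probability at most $R/M+2/15<1/2$. The abscissa of $z$ lies in a plateau with probability $1/2$. Moreover, $\mathbb E\xi_I=(1-1/e)\delta\ge\delta/2$, independently of blocking. Averaging over $y$ proves the claim.

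(d) Fix all variables except $y$ and $\sigma$. Represent the abscissae by $s,s'\in[\theta,\theta+1)$, so that $g\le|s-s'|<1$. If both points lie in $B_k$, then $\sigma(s-s')$ lies in a prescribed arc of length $2\delta$ modulo one. This has probability at most $2\delta/g$. Given $\sigma$, the variable $y$ must lie in an arc of length $\delta$. ∎

Fix a period $J$ of level $k$. Let $D_j=D_j(J)$ be the part of the torus outside the level-$k$ swept regions of all sweeps that belong to rounds $1,\dots,j-1$ and have their slots in $J$.

The next lemma shows that $D_j$ is sparse even along a single piece of round $j$. This is what allows later rounds to use fewer sweeps.

**Lemma (4.4).** *(a) For every $z$, we have $\Pr[z\in D_{R+1}]\le H^{-8}$.*

*(b) Let $j\le R$, let $Q$ be a fixed interval of length $w_{jk}/(2M)$, and let $F$ be a fixed continuous function on $Q$. Let $X$ be the fraction of $s\in Q$ for which $(s,F(s))\in D_j$. Then*

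$$\mathbb E\,(X-q_j^{-2})_+\le H^{-2}.$$

**Proof.** Take $m$ points whose abscissae have pairwise circular distance at least $g$. Suppose that either $m=1$ or $g\ge16m\delta_{ik}$ for all $i<j$. By Lemma (4.3) and the Bonferroni inequality, a sweep of round $i<j$ covers at least one of the points with probability at least

$$\frac{m\delta_{ik}}8-\binom m2\frac{2\delta_{ik}^2}{g}\ge\frac{m\delta_{ik}}{16}.$$

Round $i$ has $128/\delta_{ik}$ independent sweeps with slots in $J$. Consequently,

$$\Pr[\text{all $m$ points lie in }D_j]\le e^{-8m(j-1)}. \tag{4.5}$$

Taking $m=1$ and $j=R+1$ proves (a).

Part (b) is trivial for $j=1$, since $q_1=1$. For $j\ge2$, place $Rq_j^2$ equally spaced abscissae in $Q$, with spacing $g=|Q|/(Rq_j^2)$ and an arbitrary initial shift in $[0,g)$. By (4.2), we have $g/\delta_{jk}=\Omega(\sqrt H/R^6)\ge16R$. Thus (4.5) applies to any $R$ of the corresponding points on the graph of $F$. The probability that at least $R$ of them lie in $D_j$ is at most

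$$\binom{Rq_j^2}{R}e^{-8R(j-1)}\le\big(4ej^4e^{-8(j-1)}\big)^R\le e^{-2R}\le H^{-2}.$$

Now $X$ is the average, over the shift, of the fraction of sample points in $D_j$. This fraction is at most one, and it exceeds $q_j^{-2}$ only in the event just considered. Part (b) follows by convexity of the positive part. ∎

### 4.3. Steering the Sweeps through the Jobs

We now generate the heights from the point processes. Each plateau rises until it meets a suitable point. Artificial points make the law of the resulting height independent of everything that happened earlier.

**Lemma (4.6).** *The sweeps, with the joint law given in Section 4.2, can be coupled with the processes $\Pi_J$ so that the following holds.*

*(a) Each unblocked cell $I$ of level $k$ catches at most one point. This point belongs to $\Pi_J$, where $J$ is the period of level $k$ containing the slot of the sweep. It lies on the graph of $f_k$ above $Q_I$.*

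*(b) For every period $J$ of level $k$, the expected number of points of $\Pi_J$ that are not caught is at most $\lambda_k/H$.*

**Proof.** Draw all triples $(\theta,y,\sigma)$ first. Then process the cells by increasing level and, within a level, by increasing round. The *history* consists of these triples and the pairs $(Q_I,\xi_I)$ generated so far. For each period $J$, we keep track of the region swept so far, at its level, by sweeps with slots in $J$.

We maintain the following invariant. Given the history, the points of the processes $\Pi_J$ outside their respective swept regions form independent Poisson processes with the original intensities.

For a blocked cell, draw $(Q_I,\xi_I)$ independently from the prescribed law.

Now let $I$ be an unblocked cell of round $j$ and level $k$, with associated period $J$. Abbreviate $\delta=\delta_{jk}$ and $w=w_{jk}$. A point $(s,f_{k-1}(s)+u)$, with $s$ in a piece $Q$ of $I$ and $0\le u\le\delta$, is said to have *type* $(Q,u)$. Given the history, the types of the unswept points of $\Pi_J$ form a Poisson process with rate

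$$\rho_Q(u):=\lambda_k\,\big|\{s\in Q:\ (s,f_{k-1}(s)+u)\text{ is not yet swept}\}\big|.$$

By (4.1),

$$\alpha:=\frac1{M\delta}=q_j^{-2}\lambda_k|Q| .$$

Accept each unswept point of type $(Q,u)$ independently with probability $\min\{1,\alpha/\rho_Q(u)\}$. Add artificial types from an independent Poisson process of rate $(\alpha-\rho_Q(u))_+$. Together, the accepted and the artificial types form a Poisson process of constant rate $\alpha$ for each of the $M$ pieces.

Let $(Q_I,\xi_I)$ be the type with smallest $u$ in this process. If it comes from a point of $\Pi_J$, that point is caught. If the process is empty, set $\xi_I=\delta$ and choose $Q_I$ uniformly.

Since $M\alpha=1/\delta$, the pair $(Q_I,\xi_I)$ has the prescribed law, whatever the history. All the variables defining the sweeps are therefore mutually independent, as required.

The height $\xi_I$ is a stopping time for the exploration in increasing $u$. By the strong Markov property, the points beyond $\xi_I$ still form a Poisson process with unchanged intensity; we forget their acceptance marks. The invariant is thus preserved, and (a) holds.

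A point that is never caught either lies in $D_{R+1}(J)$ or was swept over without being accepted. By the invariant and Lemma (4.4)(a), the expected number of the first kind is at most $\lambda_kH^{-8}$. For the second kind, cell $I$ contributes at most

$$\sum_Q\int_0^\delta\mathbb E\,(\rho_Q(u)-\alpha)_+\,du .$$

When $I$ is processed, the unswept region is contained in $D_j(J)$. This set depends only on sweeps of earlier rounds, so it is independent of the current sweep. We may therefore condition on the current sweep and apply Lemma (4.4)(b) to $F=f_{k-1}+u$. The contribution of $I$ is then at most $\lambda_k(w/2)\delta H^{-2}$.

Each round has $128/(\delta w)$ cells associated with $J$. The total is at most $\lambda_k(H^{-8}+64RH^{-2})\le\lambda_k/H$. ∎

### 4.4. The Remaining Jobs

**Theorem (4.7).** *W.h.p., the jobs with $\ell_i\ge4/N$ can be partitioned into $O(N)$ trips such that*

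*(a) their total length is $O(N)$, and each has length $O(\ln n)$;*

*(b) every slot is a dyadic interval of length at least $1/N$, and no time is interior to more than $R+1$ slots.*

**Proof.** Each sweep yields a trip through the jobs that it catches: follow the graph of $f_H$ and make a vertical detour to each of them. By Lemma (4.3)(b), the detours of one sweep have total length at most

$$\sum_k\frac{2\delta_{jk}}{w_{jk}H^2}=o(1).$$

After mapping back to the square, each of these trips has length $O(1)$.

For the other jobs, add $N$ horizontal crossings of the square. Crossing $p\in\{0,\dots,N-1\}$ has slot $[p/N,(p+1)/N]$. Its height is obtained by reversing the $\log_2N$ binary digits of $p$ and dividing by $N$, as in the van der Corput sequence. The $2^b$ crossings in a dyadic time interval of length $2^b/N$ come within $2^{-b}$ of every point of the square.

A window of length $\ell\ge4/N$ contains a dyadic interval of length at least $\ell/4$. Its job is therefore within $4/(N\ell)$ of a crossing whose slot lies in the window. We attach the job to such a crossing by a detour of length at most $8/(N\ell)$.

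By Lemma (4.6)(b), the detours for assigned jobs that were not caught have expected total length at most

$$\sum_{k=1}^H\frac1{\tau_k}\cdot\frac{\lambda_k}H\cdot\frac8{N\tau_k}=O(n/N).$$

For the unassigned jobs, the corresponding bound is

$$2n\int_{4/N}^{2\tau_1}\frac{8}{N\ell}\,d\ell=O\big((n/N)\ln\ln n\big).$$

Both quantities are $o(N)$. By Markov's inequality, the detours sum to at most $N$ w.h.p.

It remains to bound the detours of a single crossing. Charge it $8/(N\ell_i)$ for every job with $\ell_i\ge4/N$ whose window contains its slot and whose location is within $4/(N\ell_i)$ of it. The charges of the $n$ jobs are independent and lie in $[0,2]$. Their sum has mean at most

$$n\int_{4/N}^12\ell\Big(\frac8{N\ell}\Big)^2d\ell=O(\ln n).$$

The Chernoff bound and a union bound show that, w.h.p., all $N$ sums are $O(\ln n)$.

Finally, each of the $R$ rounds and the family of horizontal crossings partitions the time horizon into slots, which gives (b). ∎

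## 5. FEASIBILITY AND OPTIMAL COST

We first locate the speed at which incompatible pairs disappear.

**Lemma (5.1).** *If $v/n^{2/3}\to\infty$, then w.h.p. all pairs of jobs are compatible. If $v/n^{2/3}\to0$, then w.h.p. some pair is incompatible.*

**Proof.** For an incompatible pair, both $d_j-r_i$ and $d_i-r_j$ are less than $\sqrt2/v$. Adding these inequalities gives $\ell_i+\ell_j<2\sqrt2/v$. All four dates thus lie within $3/v$ of each other, which has probability $O(v^{-3})$. A union bound over the pairs proves the first assertion.

For the second, we may assume $v\ge n^{0.65}$, because lowering the speed preserves incompatibility. Divide the horizon into $T=\lceil2v\rceil$ equal blocks. Suppose that one block contains the window of a job in the left quarter of the square and the window of a job in the right quarter. These two jobs are incompatible.

In a Poisson subsample of mean size $n/2$, this event occurs independently in each block, with probability $(1-e^{-n/(8T^2)})^2$. It occurs in no block with probability $\exp(-\Omega(n^2/T^3))$, which tends to zero. ∎

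We can now prove the main result.

**Theorem (5.2).** *There are absolute constants $0<a<b$ such that, in the model of Section 2 and for every sequence of speeds $v_n\in(0,\infty]$, the following hold w.h.p.*

*(a) The instance is feasible if and only if all pairs of jobs are compatible.*

*(b) If the instance is feasible, then*

$$a\sqrt n\,(\ln n)^{1/4}\le\mathrm{OPT}\le b\sqrt n\,(\ln n)^{1/4}.$$

*Moreover, the probability of feasibility tends to one if $v_n/n^{2/3}\to\infty$ and to zero if $v_n/n^{2/3}\to0$.*

**Proof.** Compatibility is necessary for feasibility, and the lower bound is Theorem (3.3). By Lemma (5.1), it suffices to treat $v\ge n^{0.65}$ and to show that, w.h.p., compatibility of all pairs implies $\mathrm{OPT}=O(N)$.

Let $\kappa\in[n^{-0.62},2n^{-0.62})$ be a power of two, and call the dyadic time intervals of length $\kappa$ *ticks*. We distinguish three kinds of jobs.

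**A.** Jobs with $\ell_i\ge4/N$ are served by the trips of Theorem (4.7). Assign each trip to the first tick of its slot. A tick receives at most $R+1$ trips.

**B.** A job with $2\kappa\le\ell_i<4/N$ is assigned to the first tick contained in its window. The number of such jobs in a given tick is binomial with mean $O(n\kappa/N)=O(n^{-0.12})$. There are at most $n^{0.62}$ ticks, so w.h.p. none receives more than five.

**C.** Call the remaining jobs *tight*, and link two of them if their windows are at distance at most $\kappa$. A connected triple has all six dates within $8\kappa$ of each other. The expected number of such triples is $O(n^3\kappa^5)=o(1)$. Hence, w.h.p., every component has at most two jobs.

Schedule each component of tight jobs within its windows, which is possible by compatibility. Different components occupy time intervals more than $\kappa$ apart. Since $\sqrt2/v<\kappa$, their schedules can be concatenated.

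A tick now contains at most two visits to tight jobs, so it has an open subinterval of length $\kappa/3$ without such a visit. Serve everything assigned to the tick in the middle third of this subinterval. This takes time $O((\ln n)^2/v)=o(\kappa)$, and the two outer thirds leave enough time to arrive and depart. The resulting path is feasible.

The expected number of jobs of kinds B and C is at most $8n/N=o(N)$, so w.h.p. there are at most $N$ of them. The path consists of the trips and $O(N)$ connecting moves of length at most $\sqrt2$. Its length is $O(N)=O(\psi)$.

The last assertion follows from (a) and Lemma (5.1). ∎

The order of growth does not depend on the uniform distribution.

**Corollary (5.3).** *Let $v=\infty$, and measure costs in any fixed norm on the plane. Draw the jobs $(z_i,r_i,d_i)$ independently from a fixed bounded density on $[0,1]^2\times\{0\le r\le d\le1\}$. Suppose that the density is bounded away from zero on $S\times\{t_0\le r\le d\le t_1\}$, for some square $S$ and some $t_0<t_1$. Then $\mathrm{OPT}=\Theta(\sqrt n\,(\ln n)^{1/4})$ w.h.p.*

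**Proof.** By rejection sampling, the jobs are w.h.p. contained in a uniform sample of size $O(n)$. By thinning, they w.h.p. contain a sample of size $\Omega(n)$ that is uniform on the stated set. Rescale space and time for the latter sample, and apply Theorem (5.2) to both. The claim follows because deleting jobs does not increase $\mathrm{OPT}$ and all norms on the plane are equivalent. ∎

## 6. STRENGTH OF THE INFEASIBLE PATH CONSTRAINTS

In this section, $v=\infty$ and the jobs follow the uniform model. Call a Hamiltonian path *overlapping* if the windows of any two consecutive jobs intersect. Such a path need not be feasible. We show that overlapping paths can be short and that a suitable average of them satisfies (2.2).

**Lemma (6.1).** *For every $\epsilon>0$ there is a constant $C$ such that, for large $n$, the following holds with probability at least $1-\epsilon$. There is a distribution on overlapping Hamiltonian paths of length at most $C\sqrt n$ under which any two jobs are adjacent with probability at most $1/2$.*

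**Proof.** Call a job *narrow* if its window contains no multiple of $1/200$. We first give each narrow job four private *helpers*, whose windows meet its own window and contain the time $1/2$. Label all jobs independently and uniformly as left, right, or spare.

For $m\ge1$, consider the narrow jobs with $d_i\in(2^{-m-1},2^{-m}]$. A job belongs to this class with probability at most $2^{-m}/200$. The candidate helpers for the class are the left jobs with $r_i\in(2^{-m-2},2^{-m-1}]$ and $d_i\ge1/2$. A job is a candidate with probability $2^{-m}/12$. Narrow jobs in the second half of the horizon are treated symmetrically, using right jobs. W.h.p., all classes with $2^{-m}<n^{-2/3}$ are empty, and we disregard them.

Fix a class, and let $\mu=n2^{-m}/12$. Each of its jobs makes four requests. Match requests to candidates as far as possible within dyadic squares of side $\Theta(\mu^{-1/2})$, then within their parent squares, and so on.

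A square with $X$ jobs of the class and $Y$ candidates is left with $(4X-Y)_+$ unmatched requests. Since $\mathbb EX\le\mathbb EY/16$,

$$\mathbb E(4X-Y)_+\le4\,\mathbb Ee^{X-Y/4}\le4\exp\big((e-1)\mathbb EX-(1-e^{-1/4})\mathbb EY\big)\le4e^{-\mathbb EY/10}.$$

Applied to the whole square, this shows that w.h.p. all requests of all classes are matched. The expected total distance of the matched pairs of one class is

$$O\Big(\sqrt\mu+\sum_{j\ge0:\,4^j\le\mu}4^j\,2^{-j}e^{-\mu4^{-j}/10}\Big)=O(\sqrt\mu).$$

Summing over the classes gives $O(\sqrt n)$. By Markov's inequality, the total distance from narrow jobs to their helpers is $O(\sqrt n/\epsilon)$ with probability at least $1-\epsilon/2$.

Reserve 198 spare jobs whose windows contain $[1/200,199/200]$. Partition the other jobs that are not narrow into groups $G_1,\dots,G_{199}$, where all windows in $G_j$ contain $j/200$ and all helpers belong to $G_{100}$. W.h.p., the reserved jobs exist and each group has at least four jobs that are not helpers.

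We now describe the random path. For each narrow job $i$, choose two of its four helpers $u,u'$ uniformly, and treat the sequence $(u,i,u')$ as a single *item* of $G_{100}$, located at $z_i$. Each remaining job of a group is an item by itself.

The items of a group admit a path of length $O(\sqrt n)$, as does any set of at most $n$ points in the unit square [8]. Cut this path into runs of four to seven items, and permute each run uniformly. This multiplies its length by at most a constant. Expand the items, and join the 199 paths through the reserved jobs.

The resulting path is overlapping and has length $O(\sqrt n/\epsilon)$. A narrow job is adjacent to a given one of its helpers with probability $1/2$. Given the items, two items are adjacent with probability at most $2/4$, and an item is adjacent to a given reserved job with probability at most $1/4$. ∎

**Theorem (6.2).** *Consider the model of Section 2 with $v=\infty$. For every $\epsilon>0$ there are constants $C,c>0$ such that, for large $n$ and with probability at least $1-\epsilon$, the relaxation (2.1)–(2.2) satisfies*

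$$\mathrm{LP}\le C\sqrt n\qquad\text{and}\qquad\mathrm{OPT}/\mathrm{LP}\ge c\,(\ln n)^{1/4}.$$

**Proof.** Apply Lemma (6.1) with $\epsilon/2$. Orient the random path by a fair coin, and let $x$ be its expected incidence vector. Then $x$ satisfies (2.1), its cost is at most $C\sqrt n$, and $x_{ij}=x_{ji}\le1/4$ for all $i\ne j$. We check (2.2) for an infeasible path $P$ on $k$ nodes.

Two jobs with intersecting windows can be served consecutively, in either order, at a common time. Thus every arc in the support of $x$ occurs in a feasible path, which settles $k=2$.

For $k=3$ and $k=4$, the left-hand side of (2.2) has $\binom k2$ terms. It is therefore at most $\binom k2/4\le k-2$.

For $k\ge5$, recall that $F$ contains no opposite arcs. The symmetry of $x$ and the subtour constraint on the nodes of $P$ give $x(F)\le(k-1)/2$. Hence $x(P)+x(F)\le3(k-1)/4\le k-2$.

This proves the bound on $\mathrm{LP}$. The bound on the ratio follows from Theorem (3.3). ∎

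## 7. CONCLUSIONS

In the random planar TSP-TW, feasibility and cost are governed by different structures. Feasibility is decided, w.h.p., by pairs of jobs. The cost depends on windows at logarithmically many scales, and their interaction raises the classical order $\sqrt n$ by the factor $(\ln n)^{1/4}$. For infinite speed, the tournament constraints and the four lifted path families in (2.2) do not capture this factor.

The results are asymptotic, and the constants in the proofs are far from optimal. We have not shown that $\mathrm{OPT}/(\sqrt n\,(\ln n)^{1/4})$ converges. Nor does Theorem (6.2) cover the other inequalities of [3], in particular the $(\pi,\sigma)$-inequalities. It remains open whether these, or some relaxation of polynomial size, attain the correct order on random instances.
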